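\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\D{{\mathbb D}}
\def\cC{{\cal C}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\cV{{\cal V}}
\def\ve{\varepsilon}
\def\proof{\vskip 10pt\par\noindent{\it Proof.}\hskip 5pt}
\def\proofof#1{\vskip 10pt\par\noindent{\it Proof of #1.}\hskip 5pt}
\def\step#1{\vskip 4pt\par\noindent{\it #1.}\hskip 5pt}
\def\qed{\hfill$\Box$\vskip 5pt}
\def\aed{\hfill$\Diamond$\vskip 5pt}
\begin{document}

\title{Honest goodness of fit tests for discretely observed small diffusions: the role of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for a bounded Lipschitz drift of a $d$-dimensional diffusion with small noise level $\ve$, observed at randomized times with spacing of order $\ve^\gamma$. A test is called honest if its level holds simultaneously for all Lipschitz diffusion coefficients, with no bound on their size, Lipschitz constant or ellipticity. For $d\le2$ and $\gamma>d$ we construct a test which is honest for all small $\ve$. Suppose that the true diffusion coefficient is bounded and uniformly elliptic and, if $\gamma\le2$, that the drift does not vanish at the initial point. Then the test is asymptotically distribution free and consistent, and it has the local power of the Kolmogorov--Smirnov test that uses the whole path and the true coefficient. Conversely, among almost everywhere continuous tests, no honest test is consistent against all constant drifts if $d=2$ and $\gamma<2$, and none has power above its level against any bounded uniformly elliptic alternative if $d\ge3$. The construction for $d\ge3$ also proves the time-homogeneous part of a conjecture of Lowther on limits of martingale diffusions.
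\end{abstract}

\section{Introduction}

The Kolmogorov--Smirnov test owes much of its popularity to the fact that one critical value is valid for every continuous null distribution. For the drift of a small diffusion, analogues based on a continuous record and a known diffusion coefficient were given by Dachian and Kutoyants \cite{DK} and Kutoyants \cite{K1,K2}. Negri and Nishiyama \cite{NN} treated discrete data and an unknown diffusion coefficient. In dimension one, and for a sampling step $h=o(\ve^2)$, they obtained a test whose level tends to $\alpha$ for each fixed Lipschitz coefficient that does not vanish identically along the limit path. For multidimensional parametric models see Kawai and Uchida \cite{KU}.

A limit for each fixed coefficient does not control the level of the test, which is a supremum over the nuisance function. The difference can be dramatic. Bahadur and Savage \cite{BS} showed that a test for a mean which is valid for all distributions has no power at all, because a rare large jump can pay for a steady trend. A diffusion has a similar device: it can make a long and very fast excursion between two observations. The purpose of this paper is to find out when the drift can nevertheless be tested. The answer depends on the dimension. In the plane it also depends on the sampling step, and the critical order is $\ve^2$, the order that appears in \cite{NN} as a sufficient condition.

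Let $X$ be the solution in $\R^d$ of
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tS(X_s)ds+\ve\int_0^t\sigma(X_s)dW_s,\qquad t\ge0,
\end{equation}
where $W$ is a $d$-dimensional Wiener process and $\ve\in(0,1)$ is known. The hypothesis is $H_0:S=S_0$ for a given bounded Lipschitz function $S_0$. The matrix function $\sigma$ is unknown.

\vskip 5pt\par\noindent
{\bf Sampling Scheme.} Fix $\gamma>0$, and put $n=\lceil\ve^{-\gamma}\rceil$ and $h=1/n$. The gaps $\Delta_i=t_{i+1}-t_i$ between the times $0=t_0<t_1<\dots<t_n$ are independent, uniform on $[h/2,3h/2]$, and independent of $W$. The data are the times $t_i$ and the values $Y_i=X_{t_i}$.
\aed

Thus $t_n\to1$, and the condition of \cite{NN} reads $\gamma>2$. Fix $\alpha\in(0,1)$. A test $\phi$ is {\em honest} at the noise level $\ve$ if
\[
E_{S_0,\sigma}\phi\le\alpha\quad\mbox{for every Lipschitz }\sigma:\R^d\to\R^{d\times d}.
\]
Power is evaluated at bounded Lipschitz drifts $S$ and bounded, Lipschitz, uniformly elliptic $\sigma$. We prove the following.
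\begin{itemize}
\item Let $d=1$ and $\gamma>1$. There is a test which is honest for all small $\ve$. It is asymptotically distribution free and consistent, and it has the same local power as the Kolmogorov--Smirnov test based on the whole path and the true $\sigma$. For $\gamma\le2$ these last three properties require that the drift does not vanish at $x_0$.
\item Let $d=2$. The same holds if $\gamma>2$. If $\gamma<2$, every honest and almost everywhere continuous test has limiting power at most $\alpha$ against constant coefficients with $|S|>\sup|S_0|$.
\item Let $d\ge3$. For all $\ve$ and $\gamma$, every honest and almost everywhere continuous test has power at most $\alpha$ against every alternative.
\end{itemize}
The obstruction is caused by sampling alone. With a continuous record one can stop a coordinate of $X-x_0-\int S_0(X)ds$ when its quadratic variation reaches a given value, and this yields nontrivial honest tests in every dimension.

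The closest earlier results concern limits of diffusions. Lowther \cite{Low} proved that such limits keep the strong Markov property in dimension one, under a condition on the drifts, and gave a counterexample in dimension two. He conjectured that for $d\ge3$ every c\`adl\`ag process is a limit of time-homogeneous martingale diffusions. This is Corollary \ref{lowther} below. Ekstr\"om, Hobson, Janson and Tysk \cite{EHJT} showed that a generalized scalar diffusion can have any prescribed law at a single time. In homogenization, unbounded conductivities produce nonlocal effects in dimension three \cite{CS} but not in dimension two \cite{BC}, which suggested treating the plane separately.

The main work is the planar case. The values of $\sigma$ outside the observed region are arbitrary, and yet we show that the sample can certify the absence of hidden excursions. Roughly, a long excursion would form a wall that the process cannot cross, whereas a planar sample with $\gamma>2$ crosses every possible wall.

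Our test is meant to settle a question of existence: its logarithmic factors are far too large for practical use. The proofs use the boundedness of $S_0$ and the randomness of the times. We do not treat equidistant times, the case $d=1$, $\gamma\le1$, or the case $d=\gamma=2$.

Section 2 contains the assumptions. The test is defined in Section 3, and its power is studied in Section 4. Section 5 gives the negative results. The proofs are collected in Section 6, and the Appendix records some standard tools.

\section{Preliminaries}

We use three conditions. Only the first is needed for the level.

\vskip 5pt\par\noindent
{\bf A1.} $S$ is bounded and Lipschitz, and $\sigma$ is Lipschitz.
\par\noindent
{\bf A2.} $\sigma$ is bounded, and the eigenvalues of $a=\sigma\sigma^\top$ are bounded away from zero.
\par\noindent
{\bf A3.} Either $d\le2$ and $\gamma>2$, or $d=1$, $1<\gamma\le2$ and $S(x_0)\ne0$.
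\aed

Let $x^S$ solve $\dot x=S(x)$ with initial value $x_0$. Under {\bf A1} and {\bf A2}, Gronwall's inequality gives $\sup_{t\le2}|X_t-x^S_t|=O_P(\ve)$.

We write $\D(x,s)$ for the closed ball with centre $x$ and radius $s$, and $I_d$ for the identity matrix. The process $B$ is a standard Brownian motion in $\R^d$, and $c_\alpha$ is defined by $P(\sup_{u\le1}|B_u|>c_\alpha)=\alpha$. The $\sigma$-field $\cG_i$ is generated by $t_1,\dots,t_i$ and by $W$ up to time $t_i$. Unless stated otherwise, limits are taken as $\ve\downarrow0$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\section{An honest and asymptotically distribution free test}

In this section and the next, $d\le2$ and $\gamma>d$. Put $\cI=\{0,\dots,n-6\}$ and
\[
\lambda=\log n,\quad\rho=\ve\sqrt h+h,\quad\tau=\lambda\rho,\quad r=\lambda^7\rho,\quad R=\lambda^{76}\rho,\quad M=\lambda^{180}.
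\]
Then $\rho/\ve$ is bounded by a negative power of $n$, and so is $h/\rho$ if $\gamma>2$.

Let $G$ be the event that the data pass the following two checks.
\begin{itemize}
\item[(G1)] $|Y_j-Y_i|<\tau$ whenever $|i-j|\le6$.
\item[(G2)] If $d=1$, at most $M/2$ observations lie within distance $R$ of $\max_iY_i$ or $\min_iY_i$. If $d=2$, no disc of radius $s\in\{r,R\}$ contains more than $\lambda^3(s/\rho)^2$ observations.
\end{itemize}
We also need $\cG_i$-measurable weights $w_i$, $i\in\cI$. If $d=1$, let $w_i=1$. If $d=2$, call an index $j$ {\em fat} when the triangle with vertices $Y_{j+1},Y_{j+2},Y_{j+3}$ contains $\D(Y_j,6\rho)$. Let $w_i=1$ if every point of $\D(Y_i,R)$ is within distance $\rho$ of some $Y_j$ with $j$ fat and $j\le i-3$, and let $w_i=0$ otherwise.

The number of hidden excursions at the selected steps is
\[
N=\#\Big\{i\in\cI:\ w_i=1,\ \sup_{t_i\le t\le t_{i+1}}|X_t-Y_i|\ge R\Big\}.
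\]
It is not observable. The first lemma, which is the key to the positive results, says that the observable event $G$ controls it whatever $\sigma$ may be. The second says that regular models pass the checks.

\begin{lemma}\label{key}
$\sup_\sigma P_{S_0,\sigma}(G\cap\{N>M\})\to0$, where the supremum is over all Lipschitz $\sigma$.
\end{lemma}

\begin{lemma}\label{regular}
If $(S,\sigma)$ satisfies {\bf A1}--{\bf A3}, then $P_{S,\sigma}(G)\to1$, and $n^{-1}\sum_{i\in\cI}w_i\to1$ in probability.
\end{lemma}

As in \cite{NN}, we start from the residuals $D_i=Y_{i+1}-Y_i-S_0(Y_i)\Delta_i$. With $m=\lceil\sqrt n\rceil$, let
\[
\hat a_i=\frac1{\ve^2mh}\sum_{j=i-m}^{i-1}D_jD_j^\top,\qquad i\ge m.
\]
Put $v_i=w_i$ if $i\ge m$ and all eigenvalues of $\hat a_i$ are at least $\lambda^{-2}$, and $v_i=0$ otherwise. Put $Z_i=\ve^{-1}\hat a_i^{-1/2}D_i$ if $v_i=1$, and $Z_i=0$ otherwise. With sums over $i\in\cI$, define for $u\in[0,1]$
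\[
U^\ve(u)=\sum_{i<nu}Z_i,\qquad V^\ve(u)=\sum_{i<nu}w_iD_i,
\]
and let
\[
G'=\Big\{\max_k\Big|\sum_{i<k}(Z_iZ_i^\top-v_ihI_d)\Big|\le1/\lambda\Big\}.
\]
The test $\phi^\ve_z$ with critical value $z$ rejects $H_0$ on the event
\[
\Big(G\cap G'\cap\{\sup_u|U^\ve(u)|>z\}\Big)\ \cup\ \Big(G\cap\{\sup_u|V^\ve(u)|>1/\lambda\}\Big).
\]

\begin{theorem}\label{level}
Let $d\le2$ and $\gamma>d$, and let $S_0$ be bounded and Lipschitz.

{\rm(i)} For every $z>0$, with the supremum over all Lipschitz $\sigma$,
\[
\limsup_{\ve\downarrow0}\ \sup_\sigma E_{S_0,\sigma}\phi_z^\ve\le P\Big(\sup_{u\le1}|B_u|>z\Big).
\]
Hence there are numbers $z_\ve\to c_\alpha$, not depending on $\sigma$, such that $\phi^\ve:=\phi^\ve_{z_\ve}$ is honest for all sufficiently small $\ve$.

{\rm(ii)} If $(S_0,\sigma)$ satisfies {\bf A1}--{\bf A3}, then under $H_0$ the process $U^\ve$ converges in distribution to $B$, and $E_{S_0,\sigma}\phi^\ve\to\alpha$.
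\end{theorem}

\section{Local power and consistency of the test}

Suppose that the whole path is observed and that $\sigma$ is known. The natural Kolmogorov--Smirnov statistic is then
\[
\sup_{u\le1}\Big|\ve^{-1}\int_0^ua(X_t)^{-1/2}\{dX_t-S_0(X_t)dt\}\Big|.
\]
Its limiting power at $S=S_0+\ve g$ is the right side of (\ref{power}). Relative to this benchmark, honesty therefore costs nothing to first order.

\begin{theorem}\label{local}
Let $(S_0,\sigma)$ satisfy {\bf A1}--{\bf A3}, and let $g$ be bounded and Lipschitz. Then
\begin{equation}\label{power}
E_{S_0+\ve g,\sigma}\phi^\ve\to P\Big(\sup_{u\le1}\Big|B_u+\int_0^ua(x_t^{S_0})^{-1/2}g(x_t^{S_0})dt\Big|>c_\alpha\Big).
\end{equation}
\end{theorem}

Fixed alternatives are separated from $H_0$ by the same condition as in \cite{NN}.

\begin{theorem}\label{consistent}
Let $(S,\sigma)$ satisfy {\bf A1}--{\bf A3}, and suppose that $\int_0^u(S-S_0)(x_t^S)dt\ne0$ for some $u\in[0,1]$. Then $E_{S,\sigma}\phi^\ve\to1$.
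\end{theorem}

\section{Impossibility results}

A test is {\em almost everywhere continuous} if, as a function of $(t_i,Y_i)_{1\le i\le n}$, it is continuous outside a Lebesgue null set. For example, any test computed from data rounded to finitely many decimals has this property.

\begin{theorem}\label{plane}
Let $d=2$ and $0<\gamma<2$, and let $S_0$ be bounded and Lipschitz. Let $S\equiv\mu$ with $|\mu|>\sup|S_0|$, and let $\sigma$ be a constant invertible matrix. If the tests $\varphi^\ve$ are honest and almost everywhere continuous, then $\limsup_{\ve\downarrow0}E_{S,\sigma}\varphi^\ve\le\alpha$.
\end{theorem}

\begin{theorem}\label{space}
Let $d\ge3$, let $S_0$ be bounded and Lipschitz, and let $\ve$ and $\gamma$ be arbitrary. If $\varphi$ is honest and almost everywhere continuous, then $E_{S,\sigma}\varphi\le\alpha$ for every $(S,\sigma)$ satisfying {\bf A1} and {\bf A2}.
\end{theorem}

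Both theorems rest on the fact that $\sigma$ alone can steer the process. Fix $\ve$. Call a path $f:[0,T]\to\R^d$ {\em trackable} if
\[
\inf_{\sigma\ {\rm Lipschitz}}E_{S_0,\sigma}\int_0^T(|X_t-f(t)|\wedge1)dt=0.
\]

\begin{lemma}\label{track2}
Let $d=2$. A smooth path $f$ with $f(0)=x_0$ is trackable if $\min_te\cdot f'(t)>\sup|S_0|$ for some unit vector $e$.
\end{lemma}

\begin{lemma}\label{track3}
Let $d\ge3$. Every continuous path is trackable, even if $\sigma$ is required to satisfy {\bf A2}.
\end{lemma}

Taking $S_0=0$ we obtain the statement conjectured in \cite{Low} for homogeneous diffusions.

\begin{corollary}\label{lowther}
For $d\ge3$, every c\`adl\`ag process in $\R^d$ is the limit, in the sense of finite-dimensional distributions, of martingales $dX^k=\sigma_k(X^k)dW$ with random initial values, where each $\sigma_k$ is bounded and Lipschitz.
\end{corollary}

\section{Proofs}

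\subsection{Hidden excursions}

In this subsection $S=S_0$ and $\sigma$ is any Lipschitz function. No constant depends on $\sigma$, and neither does the meaning of ``$\ve$ small''. We apply Lemma \ref{count} of the Appendix a number of times which is polynomial in $n$. The exceptional events then have total probability $o(1)$, uniformly in $\sigma$, and we discard them.

Let $P_x$ refer to the model started at $x$. The {\em cell} of $x$ is the deterministic set
\[
\cC(x)=\{z:\ P_z(|Y_1-x|<\tau)>1/2\}.
\]
It is open by the Feller property, and
\begin{equation}\label{disjoint}
\cC(x)\cap\cC(x')=\emptyset\quad\mbox{if }|x-x'|\ge2\tau.
\end{equation}
Let $\Gamma_i=\{X_t:t_i\le t\le t_{i+3}\}$. Call $i$ {\em regular} if $\Gamma_i\subset\cC(Y_i)$ and $|Y_{i+j}-Y_i|<\tau$ for $j=1,2,3$. Put $\beta(x)=P_x(0\mbox{ is not regular})$.

Let $\theta$ be the exit time from $\cC(x)$. The strong Markov property at $\theta$ gives
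\[
\tfrac12P_x(\theta\le9h/2)\le\frac1h\int_{h/2}^{6h}P_x(|X_s-x|\ge\tau)ds.
\]
The sum of the densities of $t_1,\dots,t_6$ is at least $c/h$ on $[h/2,6h]$. Hence $\beta(x)\le CP_x(\max_{j\le6}|Y_j-x|\ge\tau)$. By (G1) and Lemma \ref{count}, on $G$,
\begin{equation}\label{few}
\sum_{i\in\cI}\beta(Y_i)\le C\lambda^2,\qquad\#\{i\in\cI:i\mbox{ is not regular}\}\le C\lambda^2.
\end{equation}

\proofof{Lemma \ref{key} for $d=1$}
We work on $G$. Suppose that $i$ is regular, that $Y_i$ is farther than $R$ from both extreme observations, and that $\Gamma_i$ contains, say, $Y_i+R$. Then $[Y_i,Y_i+R]\subset\cC(Y_i)$. By (G1), the interval $[Y_i+2\tau,Y_i+R]$ contains at least $R/\tau-4$ observations. By (\ref{few}) one of them has a regular index $j$. Then $Y_j\in\cC(Y_j)\cap\cC(Y_i)$, contrary to (\ref{disjoint}). Thus $N\le M/2+C\lambda^2\le M$.
\qed

From now on $d=2$. We repeatedly use the following consequence of the Jordan curve theorem.
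\begin{itemize}
\item[(J)] Two paths in a planar convex body must meet if their four endpoints alternate on the boundary.
\end{itemize}
Put
\[
p=\lambda^{-17},\qquad\eta=\lambda^{-18},\qquad\omega=\lambda^{25}\rho,\qquad R_1=\lambda^{75}\rho.
\]
When we use optional stopping, the sampling times are included in the initial $\sigma$-field. Since $\gamma>2$, the drift contributes at most $Ch\le\rho/2$ during three steps.

The next lemma shows that three points with long excursions produce a wall which is almost straight near these points. It is essential that $L$ is not bounded above.

\begin{lemma}\label{wall}
Let $\ve$ be small and $L\ge R_1$. Let $x_1,x_2,x_3\in\D(o,r)$ be at mutual distances at least $2\tau$, and suppose that
\[
\beta(x_k)\le\eta,\qquad P_{x_k}\Big(\sup_{t\le t_3}|X_t-o|\ge L\Big)\ge p,\qquad k=1,2,3.
\]
Then there are an index $k$ and a line $l$ meeting $\D(o,r+\rho)$ with the following property. If two points of $\D(o,2r)$ lie on opposite sides of $l$, both farther than $\rho$ from it, then every path joining them in $\D(o,L)$ meets $\cC(x_k)$.
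\end{lemma}

\proof
Take $o=0$, $\kappa=10^{-4}$ and $\delta=7\kappa$. For orthonormal coordinates $(x,y)$ and $s\in[\omega,L]$, consider the convex body $Q=\D(0,L)\cap\{|y|\le s\}$. In Steps 1 and 2 we use the rescaled coordinates $(x/L,y/s)$, in which $\D(0,1)\subset Q\subset\D(0,\sqrt2)$.

\step{Step 1: paths in half-planes}
We claim that for every $k$ and every linear form $\ell$ of norm one, some path in $\cC(x_k)\cap Q\cap\{\ell\ge-\kappa\}$ joins $x_k$ to $\partial Q$.

Suppose not. Under $P_{x_k}$, let $\theta$ be the minimum of $t_3$ and the hitting time of $\partial Q\cup\{\ell=-\kappa\}$. If $0$ is regular, then either $\ell(X_\theta)=-\kappa$, or $\theta=t_3$ and $\ell(X_\theta)\le2r/\omega$. The first case has probability at least $p-\eta$. Optional stopping gives
\[
-2r/\omega\le E_{x_k}\ell(X_\theta)\le-\kappa(p-\eta)+2r/\omega+2\eta.
\]
This is false for small $\ve$, because $r/\omega=\eta=o(p)$.

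\step{Step 2: nearly straight crossings}
Let $A_k$ be the set of directions $z/|z|$ of those points $z\in\partial Q$ which can be joined to $x_k$ in $\cC(x_k)\cap Q$. By (\ref{disjoint}) and (J), the sets $A_1$ and $A_2$ are disjoint, and no two points of $A_1$ alternate with two points of $A_2$. So their convex hulls are disjoint. Choose orthonormal coordinates $(u,v)$ and a number $v_0$ such that $v\le v_0$ on $A_1$ and $v\ge v_0$ on $A_2$. Step 1 gives $|v_0|\le\kappa$.

Apply Step 1 to $x_1$ with $\ell=\pm4\kappa u+(1-16\kappa^2)^{1/2}v$. The resulting path lies in $\{v\ge-\delta\}$. The direction $(u,v)$ of its endpoint satisfies $-\delta\le v\le\kappa$ and $\pm u\ge-1/2$, so it is close to $(\pm1,0)$. The two paths together form a path $\pi_1\subset\cC(x_1)\cap\{v\ge-\delta\}$ through $x_1$ which crosses $Q$ from left to right. Likewise there is a crossing $\pi_2\subset\cC(x_2)\cap\{v\le\delta\}$ through $x_2$.

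Suppose that $\pi_1$ has a point with $v>\delta$. Go from the top of $Q$ straight to that point, then along $\pi_1$ to an endpoint, and then along $\partial Q$, through directions with $v<v_0$, to the bottom. This path avoids $\pi_2$, contrary to (J). By symmetry, both crossings lie in $\{|v|\le\delta\}$.

By (J), if two disjoint crossings of $Q$ lie within $\delta_1$ and $\delta_2$ of two lines through the origin, then
\begin{equation}\label{angle}
\mbox{the angle between the lines is at most }\arcsin\delta_1+\arcsin\delta_2.
\end{equation}
Repeat the construction for the pair $x_1,x_3$, and apply (\ref{angle}) to the crossings through $x_2$ and $x_3$. We conclude that each $\cC(x_k)$ contains a crossing of $Q$ through $x_k$, and that all three lie within $4\delta$ of one line through the origin.

\step{Step 3: iteration}
Return to the original scale. Let $(*_s)$ be the following statement: in suitable orthonormal coordinates, each $\cC(x_k)$ contains a path $\pi_k$ through $x_k$ which crosses $\D(0,L)$ from left to right within $\{|y|\le8\delta s\}$. Step 2 gives $(*_L)$.

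Assume $(*_{2s})$ with $s\ge\omega$, and apply Step 2 with this $s$ and these coordinates. After rescaling, the old crossings lie within $16\delta$ of the horizontal axis. The old crossing through $x_1$ is disjoint from the new one through $x_2$. By (\ref{angle}), the new line makes an angle at most $21\delta$ with that axis. So the new crossings do not reach $\{|y|=s\}$, and they end on the circle. In the original scale they lie within $8\delta s$ of a line through the origin. This proves $(*_s)$. By repeated halving we obtain three disjoint crossings of $\D(0,L)$ within $\{|y|\le\omega\}$.

Call the two arcs of $\partial\D(0,L)$ in this strip the {\em ends}. By (J), the three crossings have their endpoints in the same vertical order on both ends. Renumber so that $\pi_2$ is the middle one. Let $\cV$ be the path component of $x_2$ in $\cC(x_2)\cap\D(0,L)$. Since $\cV$ avoids $\pi_1$ and $\pi_3$, (J) shows that $\cV\subset\{|y|\le\omega\}$, and that $\cV$ meets each end only between the endpoints of $\pi_1$ and $\pi_3$. Moreover,
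\begin{equation}\label{segment}
\mbox{every path in $\cV$ joining the two ends meets the segment }[x_1,x_3].
\end{equation}
Indeed, by (J) it meets the path which joins the left endpoints of $\pi_1$ and $\pi_3$ by way of $\pi_1$, $[x_1,x_3]$ and $\pi_3$.

\step{Step 4: a crossing at a single height}
Under $P_{x_2}$, let $\theta$ be the minimum of $t_3$, the exit time from $\cC(x_2)$ and the hitting time of $\partial\D(0,L)$. Let $\Pi$ be the vertical slab $\{|x|\le2r\}$. Put $T_0=0$ and
\[
T_{j+1}=\theta\wedge\inf\{t\ge T_j:\ X_t\in\Pi,\ |y(X_t)-y(X_{T_j})|\ge\rho\}.
\]
Let $J=\#\{j:T_j<\theta\}$. The martingale part of $y(X)$ is bounded by $3\omega$ up to time $\theta$. Its increment over $[T_j,T_{j+1}]$ has modulus at least $\rho/2$ when $T_{j+1}<\theta$. By orthogonality of increments, $EJ\le C(\omega/\rho)^2=C\lambda^{50}$.

On $\{T_j<\theta\}$, condition on the past at time $T_j$. Let $q_j^+$ and $q_j^-$ be the probabilities that $X_{T_{j+1}}$ belongs to $\cV$ and to the right or the left end, respectively. Let $q_j^0$ be the probability that neither happens and $X_{T_{j+1}}\notin\Pi$. In this last case $T_{j+1}=\theta$ and $0$ is not regular. Hence
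\[
E\sum_{j<J}(q_j^++q_j^-)\ge p-\eta,\qquad E\sum_{j<J}q_j^0\le\eta.
\]
If $q_j^+q_j^-=0$, optional stopping for the coordinate $x$ gives $\frac L2(q_j^++q_j^-)\le5r+Lq_j^0$. If this held almost surely for all $j<J$, we would get
\[
p-\eta\le10rEJ/L+2\eta\le C\lambda^{-18},
\]
which is false. So $q_j^+q_j^->0$ for some $j$ with positive probability. Consequently there are a point $z\in\cV\cap\Pi$ and paths in $\cV$ from $z$ to both ends which meet $\Pi$ only where $|y-y(z)|\le\rho$.

Let $\pi$ be the union of these two paths, and let $l=\{y=y(z)\}$. By (\ref{segment}), $|y(z)|\le r+\rho$. A path as in the statement can be prolonged vertically inside $\Pi$, up and down to the circle, and the prolongations avoid $\pi$. By (J), the path itself meets $\pi\subset\cC(x_2)$.
\qed

\proofof{Lemma \ref{key} for $d=2$}
\step{Step 1: barriers}
Let $F_i$ be the union of the discs $\D(Y_j,\rho)$ over all fat regular $j\le i-3$ with ${\rm diam}\,\Gamma_j\le2R_1$ and $|Y_j-Y_i|\ge R/4$. This set is $\cG_i$-measurable. We claim that
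\begin{equation}\label{barrier}
P(\Gamma_i\cap F_i\ne\emptyset\mid\cG_i)\le(R_1/\rho)\beta(Y_i).
\end{equation}
Suppose that during $[t_i,t_{i+3}]$ the process first hits $F_i$ at $z\in\D(Y_j,\rho)$. Let $q$ be the conditional probability, at that moment, that $i$ is not regular. It suffices to show that $q\ge\rho/R_1$.

The convex hull $K$ of $\Gamma_j$ contains $\D(z,5\rho)$, and its extreme points belong to $\Gamma_j$. Consider two points of $\partial K$ that can be reached from $z$ in $K\setminus\Gamma_j$. By (J), one of the two boundary arcs between them contains no point of $\Gamma_j$. Hence all such points lie on a single edge of $K$. So there is a linear form $\ell$ of norm one with $\ell(z'-z)\le-5\rho$ at all such points $z'$.

If $i$ is regular, the process avoids $\Gamma_j$ by (\ref{disjoint}), and $Y_{i+3}\notin K$. It therefore leaves $K$ through that edge. Stopping at $\partial K$, or at $t_{i+3}$ if this comes first, we get $-\rho\le-5\rho(1-q)+2R_1q$. This proves (\ref{barrier}). By (\ref{few}) and Lemma \ref{count}, on $G$,
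\begin{equation}\label{hits}
\#\{i\in\cI:\Gamma_i\cap F_i\ne\emptyset\}\le C\lambda^{77}.
\end{equation}

\step{Step 2: exceptional indices}
Let $o\in\rho\Z^2\cap\D(x_0,n\tau+R)$; there are polynomially many such points. Let $L_o(x)$ be the largest $L$ with $P_x(\sup_{t\le t_3}|X_t-o|\ge L)\ge p$. Call $j\in\cI$ {\em atypical for $o$} if $Y_j\in\D(o,r)$ and $\Gamma_j\not\subset\D(o,L_o(Y_j))$. Given $\cG_j$, this has probability at most $p\,1\{Y_j\in\D(o,r)\}$. By (G2) these bounds add up to at most one. So on $G$, for each $o$, at most $7\lambda^2$ indices are atypical.

Call $j\in\cI$ {\em bad} if it is not regular or if $\beta(Y_j)>\eta$. By (\ref{few}) there are at most $C\lambda^{20}$ bad indices. By (G2), at most $C\lambda^{175}$ observations lie within distance $R$ of some $Y_j$ with $j$ bad.

\step{Step 3: every other hidden excursion hits a barrier}
On $G$, let $i$ be counted in $N$, and suppose that $\D(Y_i,R)$ contains no $Y_j$ with $j$ bad. Choose a grid point $o$ within distance $\rho$ of a point of $\Gamma_i\cap\partial\D(Y_i,R/2)$. Since $w_i=1$, every point of $\D(o,r)$ is within distance $\rho$ of some $Y_j$ with $j$ fat and $j\le i-3$.

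Consider the triples of points $Y_j\in\D(o,r)$, $j\in\cI$, at mutual distances at least $2\tau$. Let $L^*$ be the maximum, over these triples, of the smallest of the three values $L_o(Y_j)$. In any family of such points at mutual distances at least $2\tau$, at most two have $L_o(Y_j)>L^*$. Hence
\begin{equation}\label{most}
\mbox{all but $7\lambda^2+2$ members of the family satisfy }\Gamma_j\subset\D(o,L^*).
\end{equation}

Suppose that $L^*\ge R_1$. Lemma \ref{wall}, applied to a maximizing triple with $L=L^*$, gives a point $x_k$ and a line $l$. The disc $\D(o,r-\rho)$ has a chord of length at least $\sqrt{r\rho}=\lambda^{5/2}\tau$ within distance $3\rho$ of $l$. Along it we find $c\lambda^{5/2}$ fat indices $j$ whose points $Y_j$ lie in $\D(o,r)$, are within $4\rho$ of $l$, and are more than $4\tau$ apart. By fatness, each $\Gamma_j$ joins two points of $\D(o,2r)$ on opposite sides of $l$, both at distance at least $2\rho$ from it. By (\ref{disjoint}), all but one of these sets $\Gamma_j$ avoid $\cC(x_k)$, and so they leave $\D(o,L^*)$. This contradicts (\ref{most}). Therefore $L^*<R_1$.

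The path $\Gamma_i$ joins $\D(o,\rho)$ to the complement of $\D(o,r)$. So it passes within distance $\rho$ of $c\lambda^6$ points $Y_j\in\D(o,r)$ which are more than $4\tau$ apart and have fat indices $j\le i-3$. By (\ref{most}), one of them has $\Gamma_j\subset\D(o,R_1)$. Thus $\Gamma_i$ meets $F_i$. With (\ref{hits}) we obtain $N\le C\lambda^{175}+C\lambda^{77}\le M$.
\qed

\subsection{Level and power}

\proofof{Lemma \ref{regular}}
By the exponential martingale inequality, with probability tending to one,
\begin{equation}\label{modulus}
\Big|\int_{t_i}^{t_j}\sigma(X_s)dW_s\Big|\le\lambda^{3/4}\sqrt{(j-i)h}\quad\mbox{for all }i<j\le n.
\end{equation}
This gives (G1). We check (G2) in three cases.

Let $d=1$ and $\gamma\le2$. The path $x^S$ never reaches a zero of $S$. So with probability tending to one, $S(X_t)$ has constant sign and modulus at least $c$ on $[0,2]$. Here $\ve\le2\sqrt h$ and $\rho\le3h$. By (\ref{modulus}), $|Y_{i+k}-Y_i|\ge ckh-2\lambda h\sqrt k>R$ for $k\ge\lambda^{77}$, and (G2) follows.

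Let $d=1$ and $\gamma>2$, and put $k=\lceil\lambda^{152}\rceil$. By Lemma \ref{gauss}, from any point of $[b-2R,b]$ the observation $k$ steps later exceeds $b$ with probability at least $c$. So the probability of more than $\lambda^2k$ visits to this interval before $b$ is exceeded is at most $Ce^{-c\lambda^2}$. Take the union over $b\in R\Z$ with $|b-x_0|\le n\tau+R$, and use the smallest $b\ge\max_iY_i$. The minimum is treated in the same way.

Let $d=2$. By Lemma \ref{gauss}, from any starting point the expected number of observations in a given disc of radius $2s$, $s\ge\rho$, is at most $C\lambda(s/\rho)^2$. By the Markov property, this number exceeds $\lambda^3(s/\rho)^2$ with probability at most $e^{-c\lambda^2}$. A union bound over centres in $\rho\Z^2\cap\D(x_0,n\tau+2R)$ gives (G2).

It remains to show, for $d=2$, that $P(w_i=1)\to1$ uniformly in $i\ge n_0=\lceil n^b\rceil$, where $b>0$ is small. This is a variant of the fact that a planar random walk covers a disc around its starting point; see \cite{DPRZ} for sharp results. Put
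\[
\xi_k=h^{-1/2}\sigma(Y_{i-n_0})(W_{t_{i-k}}-W_{t_i}),\qquad0\le k\le n_0.
\]
Doob's inequality gives, for small $b$,
\[
\max_{k\le n_0}|Y_{i-k}-Y_i-\ve\sqrt h\,\xi_k|=O_P(n_0h+n_0^{3/2}\rho^2)=o_P(\rho).
\]
Given $\cG_{i-n_0}$ and the times, $\xi$ is a nondegenerate planar Brownian motion sampled with gaps in $[1/2,3/2]$. Let $K=\lambda^{77}$. For $z\in\D(0,K)$, let $A_k(z)$ be the event that $|\xi_k-z|\le1/4$ and that the triangle $\xi_{k-1},\xi_{k-2},\xi_{k-3}$ contains $\D(\xi_k,7)$. It suffices to show that, with probability tending to one, some $A_k(z)$ occurs for each $z$ in a $1/4$-net of $\D(0,K)$.

From any starting point in $\D(0,K)$, and for $K^2\le k\le k'\le K^4$,
\[
P(A_k(z))\ge\frac ck,\qquad P(A_k(z)\cap A_{k'}(z))\le\frac C{k(k'-k+1)}.
\]
By the second moment inequality, a trial of $\lceil K^4\rceil$ steps produces some $A_k(z)$ with probability at least $c$. The trial ends in $\D(0,K^3)$ with probability $1-O(K^{-2})$. From there the Brownian motion hits $\D(0,1)$ before leaving $\D(0,n_0^{1/4})$ with probability $1-O(\log K/\lambda)$. Except with probability $O(K^{-2})$, this takes less time than $n_0^{3/4}$ and the next sampled point lies in $\D(0,K)$. Hence, with probability $1-O((\log K)^3/\lambda)$, we can make $\lceil(\log K)^2\rceil$ successive trials within $n_0$ steps. The probability that all of them fail for some point of the net is at most $CK^2(1-c)^{(\log K)^2}\to0$.
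\qed

\proofof{Theorem \ref{level} (i)}
Let $\sigma$ depend on $\ve$ in an arbitrary way. Let $\theta_i$ be the minimum of $t_{i+1}$ and the first time after $t_i$ at which $|X_t-Y_i|=R$. The variables
\[
\tilde D_i=\ve\int_{t_i}^{\theta_i}\sigma(X_s)dW_s
\]
are martingale differences bounded by $2R$. If the distance $R$ is not reached, then $|D_i-\tilde D_i|\le CRh$. In any case $|D_i-\tilde D_i|\le4R$ on $G$. By Lemma \ref{key} we may restrict attention to $G\cap\{N\le M\}$, where
\[
\sum_iw_i|D_i-\tilde D_i|\le CMR=o(\ve/\lambda^2).
\]
By Doob's inequality, the probability of rejecting because of $V^\ve$ is at most $C\lambda^2nR^2+o(1)$. This tends to zero, since $n\rho^2\le2(\ve^2+h)$.

Define $\tilde Z_i$ like $Z_i$, with the same $v_i$ and $\hat a_i$ but with $\tilde D_i$ in place of $D_i$. These are martingale differences bounded by $2\lambda R/\ve\to0$, and $\sum_i|Z_i-\tilde Z_i|=o(1/\lambda)$ on $G\cap\{N\le M\}$. Let $\nu$ be the first $k$ with
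\[
\Big|\sum_{i<k}(\tilde Z_i\tilde Z_i^\top-v_ihI_d)\Big|>2/\lambda.
\]
On $G\cap G'\cap\{N\le M\}$ we have $\nu=\infty$ for small $\ve$.

List in order the $\tilde Z_i$ with $i<\nu$ and $v_i=1$. Complete the list to $n$ terms by independent vectors with independent symmetric coordinates $\pm\sqrt h$. The selection is predictable, so this is a martingale difference array. Its terms tend to zero uniformly, and its quadratic variation after $\lfloor nu\rfloor$ terms tends to $uI_d$ in probability. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, its partial sums converge in distribution to $B$. On $G\cap G'\cap\{N\le M\}$, their largest norm is at least $\sup_u|U^\ve(u)|-o(1)$. This proves the inequality.

For each $j\ge1$, the test with $z=c_\alpha+1/j$ is therefore honest for all small $\ve$. A diagonal choice gives $z_\ve$.
\qed

\proofof{Theorem \ref{level} (ii) and Theorem \ref{local}}
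Let $S=S_0+\ve g$; the null hypothesis is the case $g=0$. Since $\sigma^{-1}g$ is bounded, Girsanov's theorem shows that these laws are contiguous to $P_{S_0,\sigma}$. So the conclusions of Lemma \ref{regular} hold. Write
\[
\ve^{-1}D_i=\sigma(Y_i)(W_{t_{i+1}}-W_{t_i})+g(Y_i)\Delta_i+\mu_i+b_i,
\]
where $\mu_i=\int_{t_i}^{t_{i+1}}(\sigma(X_s)-\sigma(Y_i))dW_s$. In every $L^q$ we have $\mu_i=O(\rho\sqrt h)$ and $b_i=O(h\rho/\ve)$. By Burkholder's inequality, in every $L^q$,
\[
\hat a_i-a(Y_i)=O(m^{-1/2}+\sqrt{mh})=O(n^{-1/4}).
\]
Hence $\max_{i\ge m}|\hat a_i-a(Y_i)|=O_P(n^{-1/5})$. In particular, $v_i=w_i$ for all $i\ge m$ with probability tending to one, and $n^{-1}\sum v_i\to1$ in probability.

The martingale differences $v_i\hat a_i^{-1/2}\sigma(Y_i)(W_{t_{i+1}}-W_{t_i})$ have conditional covariances $v_ih(I_d+O_P(n^{-1/5}))$, uniformly in $i$, and fourth moments $O(\lambda^4h^2)$. So their partial sums converge to $B$. The terms with $g$ give a Riemann sum for the integral in (\ref{power}). The terms $\mu_i$ and $b_i$ contribute $O_P(\lambda\rho/\ve)$ to $U^\ve$, uniformly in $u$. Thus $U^\ve$ converges in distribution to the process in (\ref{power}).

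The same estimates show that the maximum in the definition of $G'$ is $O_P(\lambda^2n^{-1/5})$, and that $\sup_u|V^\ve(u)|=O_P(\ve)$. So with probability tending to one, the test rejects exactly when $\sup_u|U^\ve(u)|>z_\ve$.
\qed

\proofof{Theorem \ref{consistent}}
We have
\[
V^\ve(u)=\sum_{i<nu}w_i(S-S_0)(Y_i)\Delta_i+O_P(\ve+\rho).
\]
By Lemma \ref{regular}, this converges in probability to $\int_0^u(S-S_0)(x_t^S)dt$, and $P(G)\to1$. The limit is nonzero for some $u$, while $1/\lambda\to0$.
\qed

\subsection{Tracking a given path}

In the proofs of the two lemmas, the factor $\ve$ is absorbed into $\sigma$.

\proofof{Lemma \ref{track2}}
We let the process diffuse along a moving curve, as in the stochastic representation of curvature flows \cite{ST}. Take $e$ as the first axis, and write $f=(f_1,f_2)$ and $S_0=(S_{01},S_{02})$. Extend $f$ smoothly to $\R$, with bounded derivative and $\inf f_1'>\sup|S_0|$. For $s,\delta\in(0,1)$ put
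\[
g(y)=\sqrt{\delta^2+y^2}-\delta,\qquad\Phi(t,y)=f_1(t)-sg(y-f_2(t)).
\]
Let $k=\Phi_t+\Phi_yS_{02}-S_{01}$, where $S_0$ is evaluated at $(\Phi(t,y),y)$. Since $|g'|\le1$, we can fix $s$ so small that $\Phi_t$ and $k$ lie between positive constants which do not depend on $\delta$. Let $y_t$ solve
\[
dy_t=S_{02}\,dt+b(t,y_t)dW_t^1,\qquad y_0=f_2(0),\qquad b(t,y)^2=\frac{2k(t,y)}{sg''(y-f_2(t))}.
\]
By It\^o's formula, $X_t=(\Phi(t,y_t),y_t)$ starts at $x_0$, has drift $S_0(X_t)$, and has diffusion vector $b\,(\Phi_y,1)$. The map $(t,y)\mapsto(\Phi(t,y),y)$ is a diffeomorphism of the plane. So this vector is a locally Lipschitz function of $X_t$ alone.

The process $z_t=y_t-f_2(t)$ has bounded drift, and $b^2g''(z_t)=2k/s$ is bounded. It\^o's formula and localization give $Eg(z_\theta)\le C$ for all stopping times $\theta\le T$. Thus there is no explosion, and $E|z_\theta|\le C$ uniformly in $\delta$.

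Next let $\tilde g''(y)=(|y|\wedge1)g''(y)$ and $\tilde g(0)=\tilde g'(0)=0$. Then $\sup|\tilde g'|\to0$ as $\delta\to0$. It\^o's formula for $\tilde g(z_t)$ gives
\[
E\int_0^T(|z_t|\wedge1)dt\le C\sup|\tilde g'|,
\]
and $|X_t-f(t)|\le2|z_t|$. Finally, cutting off the diffusion vector outside a large ball makes it Lipschitz, and changes the path on $[0,T]$ with arbitrarily small probability.
\qed

\proofof{Lemma \ref{track3}}
We may assume that $f$ is bounded and Lipschitz on $\R$. We look for a smooth function $\psi$ with $\psi(x_0)=0$ which tells the time from the position. Put
\[
F(x,A)=\big|S_0\cdot\nabla\psi+\tfrac12{\rm tr}(A\nabla^2\psi)-1\big|+\nabla\psi^\top A\nabla\psi+\big(|x-f(\psi(x))|\wedge1\big).
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to one on $(-\infty,T+1]$ and to zero on $[T+2,\infty)$. The {\em cost} of a process $\xi$ with diffusion matrix $A_t$, stopped at $\theta$, is
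\[
E\Big[\int_0^\theta F(\xi_t,A_t)dt+\chi(\psi(\xi_\theta))\Big].
\]
Suppose that $\xi$ starts at $x_0$, has drift $S_0(\xi_t)$ and has small cost. By It\^o's formula and Doob's inequality, $\sup_{t\le\theta}|\psi(\xi_t)-t|$ is small in probability. Hence $\theta>T$ with high probability, and $E\int_0^T(|\xi_t-f(t)|\wedge1)dt$ is small. These bounds do not depend on $\psi$. So it suffices to find $\psi$ and a time-homogeneous diffusion with arbitrarily small cost.

\step{Step 1: stations}
Let $s=(T+2)/k_1$ with a large integer $k_1$. For $0\le k<k_1$ we choose an arc within distance $Cs$ of $f(ks)$, called a station. It has an entrance $e_k$ and an exit $e_k'$, with $\psi(e_k)=ks$ and $\psi(e_k')=(k+1)s$.

(a) Suppose that $S_0$ does not vanish identically on $\D(f(ks),s)$. Choose $e_k$ in this ball with $S_0(e_k)\ne0$. The station is the orbit of $\dot x=S_0(x)$ from $e_k$ over a time $s$, and the process follows it with $A=0$. For small $s$, the Lipschitz property shows that $S_0(e_k)\cdot x$ has a positive derivative along this arc. Near the arc, let $\psi$ be a smooth nondecreasing function of $S_0(e_k)\cdot x$, constant near both endpoints, with $\int|S_0\cdot\nabla\psi-1|dt\le s^2$.

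(b) Otherwise the station is a segment in that ball, with an arc length coordinate $y\in[y_1,y_2]$. Here $K=s^{-2}$, $y_2=s$, $y_0=y_2/K$ and $y_1=y_0e^{-K^2s/2}$. The entrance is $y_0$ and the exit is $y_1$. The process follows $dy=Ky\,dW^1$, and it is stopped if it reaches $y_2$, which has probability at most $1/K$. Put $\psi=ks+2K^{-2}\log(y_0/y)$. The first term of $F$ vanishes, the second equals $4/K^2$, and the mean duration is at most $s$.

In both cases the station costs $O(s^2)$, including the risk of stopping. The stations can be taken pairwise disjoint and disjoint from $x_0$, since at each choice only a Lebesgue null set of positions is excluded.

\step{Step 2: transfers}
Put $e_{-1}'=x_0$. For $k=0,\dots,k_1-1$ in turn, choose a point $z_k$ and draw the line through $z_k,e_{k-1}'$ and the line through $z_k,e_k$. We require that they meet the union of $\{x_0\}$, the stations and the earlier lines only at $e_{k-1}'$ and at $e_k$, respectively. The forbidden points $z_k$ form cones over finitely many Lipschitz curves. These cones are null sets because $d\ge3$.

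Put $\psi=ks$ on both lines. At each junction of the resulting network, either $\psi$ is locally constant, or two straight pieces meet transversally. So $\psi$ has smooth local extensions, and a partition of unity extends it to $\R^d$.

From $e_{k-1}'$ the process moves as a Brownian motion with variance rate $\Lambda$, first along one line until it hits $z_k$, and then along the other until it hits $e_k$. It is stopped at the last exit, or on leaving a ball $\D(0,b)$, or at a fixed time $T_1$. We choose $b$ and $T_1$ so large that the last two possibilities have probability at most $s$ for all large $\Lambda$. The transfers take a mean time $O(1/\Lambda)$. During them $F$ is bounded uniformly in $\Lambda$, because $\psi$ is constant on the lines. For large $\Lambda$, the process $\xi$ just described has cost $O(s)$.

This process is degenerate, and it has no drift during the transfers. Let $\xi^{\rm m}$ be its martingale part, and solve
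\[
d\tilde\xi=S_0(\tilde\xi)dt+d\xi^{\rm m}+\sqrt\kappa\,dW',\qquad\tilde\xi_0=x_0,
\]
with an independent Wiener process $W'$. Stop also when $|\tilde\xi-\xi|=1$. By Gronwall's inequality, $\sup|\tilde\xi-\xi|\to0$ in probability as $\Lambda\to\infty$ and $\kappa\to0$. On bounded sets, $|F(x,A)-F(x',A)|\le C|x-x'|(1+|A|)$. Moreover, $\int_0^\theta|A_t|dt$ is bounded in $L^2$ uniformly in $\Lambda$, because $\xi^{\rm m}$ is uniformly bounded. So for suitable $\Lambda$ and $\kappa$ the process $\tilde\xi$ has cost $O(s)$. The eigenvalues of its diffusion matrix lie in some interval $[\kappa,\Lambda']$.

\step{Step 3: passing to a Markov process}
We use the verification argument of stochastic control \cite{Kry}. On $O=\D(0,b+2)$ consider
\[
\min_{A,q}\Big\{\tfrac12{\rm tr}(A\nabla^2u)+S_0\cdot\nabla u+F(x,A)+q\,(\chi\circ\psi-u)\Big\}=0,\qquad u=\chi\circ\psi\mbox{ on }\partial O.
\]
The minimum is over $q\in[0,q_1]$ and symmetric $A$ with eigenvalues in $[\kappa,\Lambda']$. Here $q$ is a rate of stopping, and the process is also stopped on $\partial O$. By Lemma \ref{bellman} there is a solution $u\in C^2(O)$.

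By It\^o's formula, $u(x_0)$ is at most the cost of any adapted control $(A_t,q_t)$. Use the control of $\tilde\xi$ with $q=0$ until its stopping time, and $A=\kappa I_d$, $q=q_1$ afterwards. For large $q_1$ this gives $u(x_0)=O(s)$.

The expression in braces is continuous in $x$ and convex in $(A,q)$. A partition of unity therefore gives smooth admissible functions $A(x)$ and $q(x)$ which make it as small as we wish, uniformly on $O$. The mean exit time from $O$ is bounded uniformly over all controls. By It\^o's formula again, the diffusion with drift $S_0$ and matrix $A(x)$, stopped at rate $q(x)$ and on $\partial O$, has cost at most $u(x_0)+s$. Extend $A$ to $\R^d$ so that it is Lipschitz with the same bounds, and take $\sigma=A^{1/2}$. Since $s$ is arbitrarily small, the proof is complete.
\qed

\proofof{Theorem \ref{space}}
Let $f$ be trackable on $[0,2]$. Each $t_i$, $i\ge1$, has a bounded density and is independent of $X$. So along a sequence of null models, $\max_{1\le i\le n}|Y_i-f(t_i)|\to0$ in probability. If $(t_i,f(t_i))_i$ is almost surely a continuity point of $\varphi$, honesty gives
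\begin{equation}\label{mimic}
E\varphi\big((t_i,f(t_i))_i\big)\le\alpha,
\end{equation}
where the expectation is over the times.

Now draw $f$ from the law of $X$ under $(S,\sigma)$. By Lemma \ref{gauss} the data have a density, so the continuity condition holds for almost every $f$. By Lemma \ref{track3} every $f$ is trackable. Integrating (\ref{mimic}) over $f$ proves the theorem.
\qed

\proofof{Theorem \ref{plane}}
Choose a smooth function $H$, equal to zero on $(-\infty,-1/4]$ and to one on $[1/4,\infty)$, with $\int H(1-H)=0$. It is obtained by adding a suitable multiple of a bump function to a monotone one. Then $k=H'$ satisfies $\int k=1$ and
\[
\iint k(s)k(s')|s-s'|\,ds\,ds'=2\int H(1-H)=0.
\]
With a two-sided Wiener process $W$, put $\tilde W_t=\int k(s)(W_{t+hs}-W_{hs})ds$. For $|t-t'|\ge h/2$, each coordinate of $\tilde W_t-\tilde W_{t'}$ has variance
\[
\iint k(s)k(s')\big(|t-t'+h(s-s')|-h|s-s'|\big)ds\,ds'=|t-t'|.
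\]
So the smooth random path $f(t)=x_0+\mu t+\ve\sigma\tilde W_t$ produces data with exactly the law $P_{S,\sigma}$.

By L\'evy's modulus of continuity, $\sup_{t\le2}|f'(t)-\mu|=O_P(\ve\sqrt{h^{-1}\log n})$. This tends to zero because $\gamma<2$. By Lemma \ref{track2} with $e=\mu/|\mu|$, the path $f$ is trackable with probability tending to one. Integrating (\ref{mimic}) gives $E_{S,\sigma}\varphi^\ve\le\alpha+o(1)$.
\qed

\proofof{Corollary \ref{lowther}}
A c\`adl\`ag process $\zeta$ is the pointwise limit of the continuous processes $k\int_t^{t+1/k}\zeta_sds$. By discretizing their laws, it suffices to approximate a process $f_J$, where $f_1,\dots,f_{j_0}$ are continuous paths on $[0,T]$ and $J$ is a random index.

Choose one continuous path $f$ on a longer interval, and times $s_j$, such that $f(s_j+t)=f_j(t)$ for $t\le T$. Apply Lemma \ref{track3} with $S_0=0$ to track $f$ with error at most $\delta^2$. Let $\upsilon$ be uniform on $[0,\delta]$, with $\upsilon$, $J$ and $X$ independent. Then $t\mapsto X_{s_J+\upsilon+t}$ is a martingale diffusion with the same coefficient, and
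\[
\sup_{t\le T}E\big(|X_{s_J+\upsilon+t}-f_J(t)|\wedge1\big)\le\delta+\sup_{|t-t'|\le\delta}|f(t)-f(t')|.
\]
Let $\delta\to0$ and take a diagonal sequence.
\qed

\section*{Appendix}

The first tool compares the number of events that occur with the sum of their conditional probabilities.

\begin{lemma}\label{count}
Let $A_i\in\cG_{i+6}$ and $p_i=P(A_i\mid\cG_i)$ for $i\in\cI$. Outside an event of probability at most $12e^{-\lambda^2}$,
\[
\sum_i1_{A_i}\le2\sum_ip_i+6\lambda^2,\qquad\sum_ip_i\le2\sum_i1_{A_i}+12\lambda^2.
\]
\end{lemma}
\proof
Given $\cG_i$, both $\exp(1_{A_i}-2p_i)$ and $\exp(p_i/2-1_{A_i})$ have mean at most one. Multiply along each residue class modulo $6$ and use Markov's inequality.
\qed

The second is a form of the Gaussian bounds of Delarue and Menozzi.

\begin{lemma}\label{gauss}
Assume {\bf A1} and {\bf A2}, and let $X$ and $x^S$ start at the same point. For $0<t\le2$, the variable $(X_t-x_t^S)/(\ve\sqrt t)$ has a density which lies between $C^{-1}e^{-C|z|^2}$ and $Ce^{-|z|^2/C}$. The constant does not depend on $t$, $\ve$ or the starting point.
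\end{lemma}
\proof
The process $(X_t-x_t^S)/\ve$ has a drift which vanishes at the origin. The Lipschitz and ellipticity constants of its coefficients are bounded independently of $\ve$ and of the starting point. Apply the nondegenerate case of \cite[Theorem 1.1]{DM}.
\qed

The last is a special case of Safonov's theorem \cite{Saf} on Bellman equations.

\begin{lemma}\label{bellman}
Let $O$ be a closed ball. Let $A^\iota$ be constant symmetric matrices with eigenvalues in a compact subset of $(0,\infty)$, and let $q^\iota\ge0$ be bounded constants. Let $b$ and $F^\iota$ be bounded and Lipschitz on $O$, uniformly in $\iota$. Then, for smooth boundary values, the equation
\[
\inf_\iota\{\tfrac12{\rm tr}(A^\iota\nabla^2u)+b\cdot\nabla u-q^\iota u+F^\iota\}=0
\]
has a solution which is twice continuously differentiable up to the boundary.
\end{lemma}

\end{document}
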